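# EXACT VALUES BY DELETING VARIABLES: A SHORT PROOF FOR QUADRATIC FRACTIONAL PROGRAMS AND RATIO GAMES

Claude

*Autonomous unpublished manuscript*

Chandrasekaran and Tamir showed that, for integral data, two kinds of optimal value can be found in polynomial time as isolated roots of integral polynomials. One is the infimum, over a polyhedron, of a nonnegative convex quadratic divided by a positive concave quadratic. The other is the value of a ratio game with a positive denominator matrix. We give a short proof of their theorem. Variables are deleted for as long as the value stays the same, and the value is then a root of a single determinant formed from the remaining data. Neither parametric bases nor lattice reduction are needed.

*Key words:* Algebraic Numbers, Quadratic Fractional Programming, Ratio Games, Copositivity, Completely Mixed Games.

## 1. Introduction

The minimum of $(x^2+1)/(x+1)$ over $x\ge 0$ is $2\sqrt2-2$. An exact algorithm for fractional programming must therefore be able to report an irrational number. Chandrasekaran and Tamir [3] proposed reporting an integral polynomial, together with an interval in which the optimal value is its only root. They showed that this takes polynomial time for two problems. The first is the quadratic fractional program

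$$\lambda^*=\inf_{x\in S}\frac{g(x)}{h(x)},\qquad S=\{x\in\mathbb R^n\mid Ax\ge p,\ x\ge0\},\tag{1}$$

where

$$g(x)=\tfrac12x'Cx+b'x+a,\qquad h(x)=\tfrac12x'Dx+c'x+d.$$

Here $A$ is $m\times n$, the matrices $C$ and $-D$ are symmetric positive semidefinite, $S$ is nonempty, and $g\ge0$ and $h>0$ on $S$. The set $S$ may be unbounded, and the infimum need not be attained. The second problem is the ratio game

$$\lambda^*=\min_y\max_x\frac{x'Ay}{x'By},\tag{2}$$

where $A$ and $B$ are $m\times n$, all entries of $B$ are positive, and $x$ and $y$ range over probability vectors.

All data are integers. We measure the input by

$$L=m+n+\sum_e\lceil\log_2(1+|e|)\rceil,$$

where $e$ runs over the entries of the data. Put $k=n+1$ for (1) and $k=\min(m,n)$ for (2), so that $k\le L$. The *height* of a polynomial is the largest absolute value of a coefficient. We prove the theorem of [3] in the following form.

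**Theorem 1.** *For problems (1) and (2), under the assumptions above, the following can be done in time polynomial in $L$.*

(i) *Find a closed interval $I$ with rational endpoints that contains $\lambda^*$.*

(ii) *Find an integral polynomial $P$, of degree at most $k$ and height at most $2^{3L}$, such that $P(\lambda^*)=0$ and the derivative of $P$ has no zero in $I$. In particular, $P$ is strictly monotone on $I$, and $\lambda^*$ is its only root there.*

(iii) *For problem (1), decide whether the infimum is attained.*

The proof in [3] treats the optimality conditions for minimizing $g-\lambda h$ as a parametric linear complementarity problem. It isolates $\lambda^*$ from all the breakpoints, extracts a complementary basis, and assembles the corresponding rational piece of the value function. The resulting polynomial has degree $O(n^3)$ and is monotone or unimodal on $I$. An unattained infimum requires a further construction.

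The shortest later method known to us approximates the value and recovers its minimal polynomial with the lattice algorithm of Kannan, Lenstra and Lovász [9]. It has been used for stochastic games [8, 14], and the argument of Oliu-Barton [14] applies to (2). The method has two parts. One first bounds the degree and height of the value, which [14] does by the Shapley–Snow theorem [16] and a bound on the factors of a polynomial. One then invokes lattice reduction to find the polynomial.

In the present proof, the argument that bounds the degree and height also finds the polynomial. Delete variables for as long as the value does not change. In the problem that remains, the sign constraints are inactive, so the value is a root of one determinant. The same argument applies to every subproblem. Hence the values of two subproblems cannot be very close unless they are equal, and two queries of the form "is the value less than $\lambda$?" tell whether a deletion has changed the value.

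The ingredients have precedents. Isolating $\lambda^*$ by binary search, also from the roots of derivatives, is taken from [3]. The queries are answered as in Dinkelbach [6] and Schroeder [15]. Greedy deletion is a standard reduction of search to decision; compare the deletion filter of [4]. Homogenization is a familiar tool for quadratic ratios, see [2]. Lemma 3 adapts arguments from the theory of copositive matrices [5, 10]. Lemma 5 is essentially Kaplansky's analysis of completely mixed games [11]; see also [1, 16]. Our contribution is to combine them so that no separate reconstruction of the polynomial is needed.

Besides textbook algebra and the minimax theorem for matrix games, we use two algorithmic facts, both of which [3] also needs.

* Gaussian elimination over the rationals takes polynomial time [7].
* Given a linear or convex quadratic function and a polyhedron, both with rational data, one can in polynomial time find an exact minimizer, or determine that the polyhedron is empty or that the function is unbounded below on it [12, 13].

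Section 2 contains two elementary estimates, and Section 3 gives the deletion procedure. Sections 4 and 5 apply it to (1) and (2). Section 6 collects some remarks.

## 2. Estimates for roots and determinants

Both lemmas of this section are classical. Put $H=2^{3L}$. Let $T$ be the set of roots of all nonzero integral polynomials of degree at most $k$ and height at most $H$.

**Lemma 1.** *Every $\alpha\in T$ satisfies $|\alpha|\le 2H$. Distinct $\alpha_1,\alpha_2\in T$ satisfy $|\alpha_1-\alpha_2|>\delta$, where $\delta=(2H)^{-2k^2}$.*

**Proof.** Let $\alpha$ be a root of such a polynomial, with leading coefficient $e$. Then $e\alpha$ is an algebraic integer. If $|\alpha|>1$, then $|e|\le H\sum_{j\ge1}|\alpha|^{-j}=H/(|\alpha|-1)$. So in all cases $|e\alpha|\le|e|+H\le2H$, which proves the first claim.

Choose such polynomials for $\alpha_1$ and $\alpha_2$, with leading coefficients $e_1$ and $e_2$. Then $e_1e_2(\alpha_1-\alpha_2)$ is a nonzero algebraic integer. Its conjugates have the form $e_1e_2(\beta_1-\beta_2)$, where $\beta_i$ is a root of the $i$-th polynomial. There are at most $k^2$ of them, and each has modulus at most $4H^2$. Their product is a nonzero integer, so

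$$1\le H^2|\alpha_1-\alpha_2|\,(4H^2)^{k^2-1}<|\alpha_1-\alpha_2|/\delta.\qquad\square$$

**Lemma 2.** *Let $M_0$ and $M_1$ be square integral matrices of the same order. The polynomial $\det(M_0-\lambda M_1)$ can be computed in polynomial time. Its degree is at most the number of nonzero rows of $M_1$. Its height is at most $\prod(1+|e|)$, where $e$ runs over the entries of both matrices.*

**Proof.** Expand the determinant fully. Each term is, up to sign and a power of $\lambda$, a product of entries of $M_0$ and $M_1$, one for each row. Different terms use different sets of entries. This gives both bounds. To compute the polynomial, evaluate it at $\lambda=0,1,2,\dots$ and interpolate. $\square$

## 3. The deletion procedure

Consider a problem with $m+n$ nonnegative variables and a finite value $\lambda^*$. To *delete* a variable is to fix it at zero. A *subproblem* is obtained by deleting a set of variables, possibly empty. Its value is taken to be $+\infty$ if it is infeasible. A subproblem is *reduced* if its value is finite and the deletion of any one remaining variable changes that value.

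**Theorem 2.** *Suppose that the following two conditions hold.*

(a) *For every subproblem and every rational $\lambda$, the query "is the value less than $\lambda$?" can be answered in time polynomial in $L$ and the length of $\lambda$.*

(b) *For every reduced subproblem one can compute, in time polynomial in $L$, a nonzero integral polynomial $R$ of degree at most $k$ and height at most $2^{2L}$ that vanishes at its value.*

*Then $I$ and $P$ as in Theorem 1 (i), (ii) can be found in time polynomial in $L$.*

**Proof.** Start from any subproblem with a finite value, and delete variables one at a time for as long as this can be done without changing the value. The process ends at a reduced subproblem. By (b), *every finite value of a subproblem lies in $T$*.

In particular $|\lambda^*|\le2H$. Bisection of $[-4H,4H]$, with $O(k^2L)$ queries, gives rationals $\ell$ and $u$ of length $O(k^2L)$ such that $\ell\le\lambda^*<u$ and $u-\ell\le\delta$. By Lemma 1, $\lambda^*$ is the only member of $T$ in $I=[\ell,u]$.

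Consequently, a subproblem has value $\lambda^*$ if and only if its value is less than $u$ and not less than $\ell$. Two queries decide this. We can therefore carry out the deletion process on the original problem with $O((m+n)^2)$ queries. Then (b) supplies a polynomial $R\ne0$ with $R(\lambda^*)=0$.

It remains to make the root simple. The polynomials $R_j=R^{(j)}/j!$, $0\le j\le\deg R$, are nonzero and integral, with height at most $2^k2^{2L}\le H$. Their only possible zero in $I$ is thus $\lambda^*$. Let $j$ be the largest index with $R_j(\lambda^*)=0$. Then $j<\deg R$, and no $R_i$ with $i>j$ has a zero in $I$. Hence $P=R_j$ satisfies (ii). The index $j$ can be computed, because $R_j(\ell)R_j(u)\le0$ by monotonicity, whereas $R_i(\ell)R_i(u)>0$ for $i>j$. $\square$

## 4. Quadratic fractional programming

Add $m$ slack variables to (1), so that there are $m+n$ variables in all. Every subproblem then asks for the infimum of $g/h$ over a set of the form

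$$S=\{x\mid Ax=p,\ x\ge0\}.$$

In this section the symbols $A,C,D,b,c,S$ refer to the subproblem under discussion. It inherits all the assumptions on (1), except that $S$ may be empty.

Condition (a) is immediate. For $\lambda\le0$ the answer is no. For $\lambda>0$ the answer is yes exactly when the convex quadratic $g-\lambda h$ takes a negative value on $S$.

For condition (b) we homogenize. Write $z=(x,t)$, and define

$$W=\{z\mid Ax=tp\},\qquad K=\{z\in W\mid z\ge0\},\qquad Q(\lambda)=\begin{bmatrix}C-\lambda D&b-\lambda c\\(b-\lambda c)'&2(a-\lambda d)\end{bmatrix}.$$

The form $z'Q(\lambda)z$ equals $2t^2(g-\lambda h)(x/t)$ when $t>0$, and $x'(C-\lambda D)x$ when $t=0$. Thus, for $\lambda\ge0$ and $z\in K$,

$$z'Q(\lambda)z<0\iff t>0\ \text{ and }\ \frac{g(x/t)}{h(x/t)}<\lambda.\tag{3}$$

Call a nonzero $z\in W$ a *null vector at $\lambda$* if $w'Q(\lambda)z=0$ for all $w\in W$.

**Lemma 3.** *Let a reduced subproblem have value $\mu$. Then there is a number $\nu>\mu$ at which no null vector exists, and $K$ contains a null vector at $\mu$.*

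**Proof.** A deletion cannot lower the value, so each single deletion raises it. Choose a real $\nu>\mu$ that exceeds none of these raised values. Then every feasible point with ratio less than $\nu$ has all its coordinates positive. By (3), for $\mu<\lambda\le\nu$,

$$\text{some }z\in K\text{ has }z'Q(\lambda)z<0,\text{ and every such }z\text{ has all coordinates positive.}\tag{4}$$

Suppose that $w$ is a null vector at $\nu$. Take $z\in K$ with $z'Q(\nu)z<0$. The form has the same negative value at every point of the line $z+sw$, $s\in\mathbb R$. Since the nonnegative orthant contains no line, one of these points lies in $K$ and has a zero coordinate. This contradicts (4).

Next, for $\mu<\lambda\le\nu$, let $z_\lambda$ minimize $z'Q(\lambda)z$ over the unit vectors of $K$, and let $\varphi(\lambda)$ be the minimum. By (4), $\varphi(\lambda)<0$ and all coordinates of $z_\lambda$ are positive. So $z_\lambda$ is a local minimizer on the unit sphere of $W$, and therefore

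$$w'Q(\lambda)z_\lambda=\varphi(\lambda)\,w'z_\lambda\quad\text{for all }w\in W.\tag{5}$$

Let $\lambda$ decrease to $\mu$ along a sequence for which $z_\lambda$ converges to a unit vector $z\in K$. The negative numbers $\varphi(\lambda)$ tend to $z'Q(\mu)z$, which is nonnegative by (3). Hence they tend to $0$, and (5) shows that $z$ is a null vector at $\mu$. $\square$

Let $E$ consist of a maximal linearly independent set of rows of $[A,\,-p]$, and put

$$R(\lambda)=\det\begin{bmatrix}Q(\lambda)&E'\\E&0\end{bmatrix}.\tag{6}$$

The kernel of $E$ is $W$, and the columns of $E'$ are a basis of $W^\perp$. So $R(\lambda)=0$ exactly when there is a null vector at $\lambda$. For a reduced subproblem, Lemma 3 gives $R(\mu)=0\ne R(\nu)$.

The slack variables do not occur in $h$, so $\lambda$ appears in at most $n+1$ rows of (6). The numbers $a$ and $d$ appear once, doubled, and every other entry of the data appears at most twice. The slacks add at most $2m$ entries equal to $-1$. By Lemma 2, $R$ has degree at most $n+1$ and height at most $2^{2L}$, and it can be computed in polynomial time. This is condition (b). Parts (i) and (ii) of Theorem 1 now follow for problem (1), whether or not the infimum is attained.

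Part (iii) rests on one more consequence of Lemma 3.

**Lemma 4.** *If the infimum in (1) is not attained, then $\lambda^*$ is rational.*

**Proof.** Pass to a reduced subproblem with value $\mu=\lambda^*$. Take $\nu$ and a null vector $(r,t)\in K$ at $\mu$ from Lemma 3. Then $t=0$, since otherwise $r/t$ would attain the infimum. So $r$ is a recession direction of $S$, and the positivity of $h$ on $S$ forces $r'Dr\ge0$. Also $r'(C-\mu D)r=0$. Semidefiniteness gives first $Dr=0$ and then $Cr=0$. Thus $r$ is a nonzero member of

$$U=\{q\mid Aq=0,\ Cq=0,\ Dq=0\}.$$

For $q\in U$, the matrix $Q(\lambda)$ maps $(q,0)$ to $(0,(b-\lambda c)'q)$. Since $W$ contains a vector with last coordinate $1$, a nonzero $q\in U$ gives a null vector $(q,0)$ at $\lambda$ exactly when $(b-\lambda c)'q=0$.

There is no null vector at $\nu$, so the linear form $q\mapsto(b-\nu c)'q$ is injective on $U$. Hence $U$ is a line. It is defined by integral equations, so we may rescale $r$ to be rational. Finally, $(b-\mu c)'r=0\ne(b-\nu c)'r$ gives $c'r\ne0$ and $\mu=b'r/c'r$. $\square$

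Let $e$ be the leading coefficient of $P$. A rational root of $P$ is an integer multiple of $1/e$. The interval $I$ contains at most one such multiple, because $\delta<1/H\le1/|e|$. If it contains none, or if that multiple is not a root of $P$, then $\lambda^*$ is irrational and the infimum is attained by Lemma 4. Otherwise we know $\lambda^*$ as a rational number. The infimum is then attained exactly when the minimum of $g-\lambda^*h$ over the original feasible set is zero, and one convex quadratic program decides this. This proves (iii).

## 5. Ratio games

The variables of (2) are the $x_i$ and the $y_j$. Deleting one removes a row or a column from both $A$ and $B$. A subproblem is infeasible if no row or no column is left, and otherwise it is again a ratio game.

Consider such a game, write $A$ and $B$ for its matrices, and let $\mu$ be its value. Let

$$f(\lambda)=\min_y\max_x x'(A-\lambda B)y.$$

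Since $x'By>0$, we have $\mu<\lambda$ if and only if $f(\lambda)<0$. The number $f(\lambda)$ is the value of a linear program, so condition (a) holds.

**Lemma 5.** *If the game is reduced, then $A$ and $B$ are square, and $\mu$ is a simple root of $R(\lambda)=\det(A-\lambda B)$.*

**Proof.** Put $M=A-\mu B$. The function $f$ is continuous, and it is negative exactly for $\lambda>\mu$, so $f(\mu)=0$. By the minimax theorem there are probability vectors $x$ and $y$ with

$$x'M\ge0,\qquad My\le0.\tag{7}$$

Conversely, such a pair certifies that the ratio game has value $\mu$. The certificate survives the deletion of a row with $x_i=0$ or of a column with $y_j=0$. As the game is reduced, *every pair of probability vectors satisfying (7) has all its coordinates positive*.

Fix one pair. By (7), $x'My=0$, and positivity then forces $x'M=0$ and $My=0$. Suppose that $Mw=0$, and let $s=\min_j w_j/y_j$. The vector $w-sy$ is nonnegative, lies in the kernel of $M$, and has a zero coordinate. It must vanish, since otherwise it could be normalized and used in place of $y$ in (7). Thus $y$ spans the kernel of $M$. In the same way, $x$ spans the kernel of $M'$.

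It follows that $M$ is square, with rank one less than its order, and that its adjugate is $\kappa yx'$ for some $\kappa\ne0$. Hence $R(\mu)=0$ and

$$\frac{dR}{d\lambda}(\mu)=-\operatorname{tr}(\kappa yx'B)=-\kappa\,x'By\ne0.\qquad\square$$

By Lemma 2, $R$ has degree at most $\min(m,n)$ and height at most $2^L$, and it can be computed in polynomial time. So condition (b) holds, and Theorem 2 completes the proof of Theorem 1.

## 6. Final remarks

(1) In problem (1) a deletion never lowers the value, so a deletion that has been rejected need not be tried again. One pass through the variables suffices. The whole procedure then solves $O(n^2L)$ convex quadratic programs, compared with the $O(n^5L)$ stated in [3].

(2) The determinant (6) can have a multiple root at $\lambda^*$, which is the reason for the last step in the proof of Theorem 2. For example, the problem of minimizing $(x+2)/(x+1)$ over $x\ge0$ is reduced and has the unattained infimum $1$. Here $R(\lambda)=-(1-\lambda)^2$, and the procedure returns $P(\lambda)=2(1-\lambda)$.

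(3) Section 6 of [3] uses Sturm sequences to find the multiplicity of $\lambda^*$ as a root of the output polynomial. That computation is unnecessary here, since $\lambda^*$ is always a simple root of $P$. As in the main result of [3], $P$ need not be the minimal polynomial of $\lambda^*$.
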